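# Kernel Mahalanobis Discriminant Analysis for Arbitrary Populations in $R^p$: Bayes Consistency and the Roughness of the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel Mahalanobis rule fits a mean and a covariance operator to each group in a reproducing kernel Hilbert space (RKHS) and assigns a new input to the nearest group. Huang, Hwang and Lin (2005) obtained it as a variant of their kernel quadratic discriminant, which they justified by the approximate Gaussianity of kernel data. In this article we ask when the ridge-regularized rule attains the Bayes error with no assumption on the populations.

We consider kernels on $R^p$ that are scale mixtures of Gaussian kernels. Write $1-\gamma(r)$ for the kernel value at distance $r$, and assume $\liminf_{r\to0}\gamma(2r)/\gamma(r)>1$. If $\limsup_{r\to0}\gamma(2r)/\gamma(r)<4$, the error converges almost surely to the Bayes error for all Borel populations, including singular ones. This holds for an explicit range of window widths and ridges, which contains a fixed window with ridge $1/n$. The same distances give consistent estimates of the posterior probabilities. For a fixed window and a ridge that falls by a bounded factor at each step, both the kernel condition and the range are necessary. In particular, a Matérn kernel of smoothness $\nu$ works exactly when $\nu<1$. For the Gaussian kernel no nonrandom choice of bounded windows and positive ridges works. If the ridge tends to zero, there are singular populations with arbitrarily small Bayes error on which the expected error has upper limit at least $1/2$.

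*Key words and phrases:* Bayes classifier, Christoffel function, kernel Mahalanobis distance, Matérn kernel, reproducing kernel Hilbert space, universal consistency.

## 1 Introduction

A discriminant rule is trained on samples from $k$ populations on $R^p$, and its natural benchmark is the error of the Bayes classifier. Kernel discriminant methods (Mika, Rätsch, Weston, Schölkopf and Müller, 1999; Baudat and Anouar, 2000) send the data into an RKHS and there apply a procedure designed for Gaussian populations. Huang, Hwang and Lin (2005) let each group keep its own covariance. This gave kernel Fisher's quadratic discriminant analysis (KFQDA) and, after removal of the determinant terms, the kernel Mahalanobis rule (their Remark 1).

Their justification has two parts. The quadratic discriminant is Bayes for suitable equivalent Gaussian measures on the RKHS, and most projections of kernel data are nearly Gaussian in the sense of Diaconis and Freedman (1984). This does not determine the error on the actual populations, because a covariance inverse uses many directions that are far from typical. Their projection result is also verified only for continuous distributions, and their Remark 8 leaves inputs of mixed type to empirical evidence.

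In this article we study the error directly, for arbitrary Borel populations. These may have atoms, lie on unknown manifolds, or have no local dimension at all. Stone (1977) showed that nearest neighbor rules attain the Bayes error in this generality. The Mahalanobis rule is of a different kind: it summarizes each group separately by two moments and never fits the labels.

We prove three things for the ridge-regularized rule and the radial kernels of Definition 1 below.

1. If the kernel is *rough*, as the Laplace kernel is, the rule attains the Bayes error for all populations over an explicit range of tuning parameters. The Mahalanobis distances then also recover the posterior probabilities.
2. If the kernel is *flat*, as the Gaussian kernel and the Matérn kernels with $\nu\ge1$ are, no nonrandom sequence of bounded windows and positive ridges has this property.
3. For a fixed window, and under a mild regularity condition on the kernel or on the ridge sequence, our sufficient conditions are necessary.

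The projection argument applies equally to the Laplace and Gaussian kernels, so it does not detect this difference. What matters is whether the kernel map bends at every small scale.

Section 2 reviews earlier work. Section 3 defines rough and flat kernels, and Section 4 describes the rule. Section 5 states the theorems. The Appendix contains the proofs.

## 2 Review: kernel Mahalanobis distances

Kernel Mahalanobis distances were used for pattern recognition by Ruiz and López-de-Teruel (2001) and by Pękalska and Haasdonk (2009). The closely related predictive variance of a Gaussian process was used as a novelty score by Kemmler, Rodner, Wacker and Denzler (2013). A literal Gaussian model is not a promising basis for these methods. Santoro, Waghmare and Panaretos (2025) showed that, for a bounded universal kernel, the Gaussian measures built from the first two kernel moments of distinct nonatomic distributions are mutually singular.

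Much of the existing theory concerns supports. De Vito, Rosasco and Toigo (2014) proved distribution-free support recovery for separating kernels. Lasserre (2022) used polynomial Christoffel functions to classify groups with disjoint supports. Such results do not compare populations where they overlap.

The closest earlier result is due to Pauwels, Bach and Vert (2018). They introduced the regularized Christoffel function, whose variational form we use throughout. For a Matérn kernel and a bounded density $f$, they showed that it is asymptotic to
$$c\,\lambda^{p/(2\nu+p)}f(x)^{2\nu/(2\nu+p)}$$
as the ridge $\lambda$ tends to zero, at continuity points where $f(x)>0$. This holds for every $\nu$, so the threshold $\nu=1$ is invisible in their setting. For polynomials on the line, Lubinsky (2011) showed that ratios of Christoffel functions converge in measure to a density ratio bounded away from zero and infinity, on the set where the absolutely continuous part has positive density. We know of no earlier result of this kind for arbitrary singular measures.

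Two ideas in our proofs have established antecedents. The localization in Lemma 2 is a uniform form of the screening effect in kriging; see Stein (2011), where differentiability is also a source of difficulty. The use of a covering bound together with bounded differences follows the treatment of local averaging rules in Devroye, Györfi and Lugosi (1996).

## 3 Aronszajn kernel map and roughness

We consider kernels
$$\kappa(x,u)=\int_{(0,\infty)}e^{-t|x-u|^2}\,w(dt)=1-\gamma(|x-u|),\tag{1}$$
where $w$ is a probability measure. By Schoenberg (1938), these are the normalized continuous radial kernels that vanish at infinity and are positive definite in every dimension. The function $\gamma$ increases continuously from $0$ to $1$. By concavity of $1-e^{-u}$,
$$\gamma(Kr)\le K^2\gamma(r),\qquad K\ge1.\tag{2}$$

Let $\mathcal H_\kappa$ be the RKHS and $\Gamma(x)=\kappa(x,\cdot)$ the Aronszajn map. For $|h|=r$,
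$$\|\Gamma(x+h)-\Gamma(x)\|^2=2\gamma(r),$$
$$\|\Gamma(x+h)-2\Gamma(x)+\Gamma(x-h)\|^2=8\gamma(r)-2\gamma(2r).$$
Thus $\gamma(2r)/\gamma(r)$ is close to $4$ exactly when $\Gamma$ is nearly affine on three equally spaced points.

**Definition 1 (rough and flat kernels)** *A kernel (1) is admissible if*
$$\liminf_{r\to0}\gamma(2r)/\gamma(r)>1.$$
*An admissible kernel is rough if the upper limit of this ratio is less than $4$. It is flat if the ratio tends to $4$.*

**Example 1** For the Matérn kernel, $\gamma(r)$ is asymptotic to a multiple of $r^{2\nu}$ if $\nu<1$, of $r^2\log(1/r)$ if $\nu=1$, and of $r^2$ if $\nu>1$. It is therefore rough for $\nu<1$ and flat for $\nu\ge1$. The kernels $\exp(-r^{2\nu})$ with $0<\nu<1$ are rough, and they include the Laplace kernel. Every twice differentiable kernel (1) is flat, including the Gaussian and rational quadratic kernels. A convex combination of the Gaussian and Laplace kernels is rough whenever the Laplace kernel has positive weight.

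## 4 Methodology

### 4.1 The Mahalanobis rule in RKHS

Let $P_1,\dots,P_k$ be Borel probability measures on $R^p$, with prior probabilities $q_i>0$. Put
$$\mu=\sum_iq_iP_i,\qquad g_i=\frac{dP_i}{d\mu},\qquad\eta_i=q_ig_i .$$
The $\eta_i$ are the posterior probabilities, and the Bayes error is $L^*=1-\int\max_i\eta_i\,d\mu$.

We observe independent iid samples from the populations, with sizes $n_i=n_i(n)$ satisfying $\liminf n_i/n>0$. No upper bound is imposed, so the samples may be arbitrarily imbalanced. Let $\hat P_i$ be the empirical measures.

Choose nonrandom window widths $\sigma_n\in(0,1]$ and ridges $\lambda_n>0$. Any other upper bound on the windows can be absorbed into $w$. Let $\kappa_n(x,u)=\kappa(x/\sigma_n,u/\sigma_n)$, with RKHS $\mathcal H_n$ and Aronszajn map $\Gamma_n$. Let $\hat m_i$ and $\hat\Lambda_i$ be the mean and covariance operator of $\Gamma_n$ under $\hat P_i$. The squared Mahalanobis distance to group $i$ is
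$$\Delta_i(x)=\big\langle\Gamma_n(x)-\hat m_i,\ (\hat\Lambda_i+\lambda_n/q_i)^{-1}(\Gamma_n(x)-\hat m_i)\big\rangle .\tag{3}$$

**Definition 2 (kernel Mahalanobis rule)** *The rule assigns $x$ to the group minimizing $\{1+\Delta_i(x)\}/q_i$, with ties going to the smallest index. Its error probability given the training data is denoted by $L_n$.*

**Remark 1 (kernel data form)** Let $\mathbf K$ be the pooled kernel matrix and $\mathbf K_x$ the kernel vector of $x$. Let $\bar k_i$ and $M_i$ be the mean and covariance, with divisor $n_i$, of the kernel vectors in group $i$. Put $\rho_i=\lambda_n/q_i$. Splitting $\Gamma_n(x)$ along the span of the training features gives
$$\Delta_i(x)=(\mathbf K_x-\bar k_i)'(M_i+\rho_i\mathbf K)^+(\mathbf K_x-\bar k_i)+\rho_i^{-1}(1-\mathbf K_x'\mathbf K^+\mathbf K_x),$$
where $+$ denotes the pseudo-inverse. For equal priors the last term is common to all groups. The rule is then that of Remark 1 in Huang, Hwang and Lin (2005), with ridge matrix $\mathbf K$. For unequal priors, Definition 2 replaces their additive logarithmic correction by a rescaling.

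### 4.2 Variational form and posterior probabilities

Let $\mathcal F_n$ consist of the functions $c+f$ with $c\in R$ and $f\in\mathcal H_n$. Functions in $\mathcal H_n$ vanish at infinity, so $\|c+f\|=\|f\|_{\mathcal H_n}$ defines a seminorm on $\mathcal F_n$. For a finite measure $Q$, let
$$A_n(Q,x)=\inf\Big\{\int f^2\,dQ+\lambda_n\|f\|^2:\ f\in\mathcal F_n,\ f(x)=1\Big\}.\tag{4}$$
This is the regularized Christoffel function with an unpenalized intercept. It is nondecreasing in $Q$. The following identity is standard.

**Proposition 1** *Let $P$ be a probability measure under which $\Gamma_n$ has mean $m$ and covariance $\Lambda$, and let $q>0$. For $Q=qP$ the infimum in (4) is attained, and*
$$\frac1{A_n(qP,x)}=\frac1q+\big\langle\Gamma_n(x)-m,\ (q\Lambda+\lambda_n)^{-1}(\Gamma_n(x)-m)\big\rangle.\tag{5}$$

Hence the rule maximizes $A_n(q_i\hat P_i,x)$ over $i$.

Let $\hat\mu=\sum_iq_i\hat P_i$. By (5), $A_n(u\hat\mu,x)$ is continuous and strictly increasing in $u$, and tends to zero with $u$. Since $q_i\hat P_i\le\hat\mu$, the equation
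$$A_n(u\hat\mu,x)=A_n(q_i\hat P_i,x)\tag{6}$$
has a unique root $u=\hat\eta_i(x)\in(0,1]$. This is our estimate of $\eta_i(x)$. It requires no reference measure and no estimate of dimension.

## 5 Theory of the kernel Mahalanobis rule

### 5.1 Rough kernels

The tuning conditions are
$$\frac{\lambda_n}{\sigma_n^p}\to0,\qquad\frac{n\lambda_n}{\gamma(n^{-1/p}/\sigma_n)}\to\infty.\tag{7}$$
For $\lambda_n=1/n$ they reduce to $n\sigma_n^p\to\infty$, and the window need not shrink. For a fixed window and a Matérn kernel with $\nu<1$, they say that $\lambda_n\to0$ and $n^{1+2\nu/p}\lambda_n\to\infty$.

For $\alpha\in[0,\infty)^k$, write $\hat P_\alpha=\sum_i\alpha_i\hat P_i$ and $g_\alpha=\sum_i\alpha_ig_i$. The first theorem says that $A_n$ orders measures as their Radon–Nikodym derivatives do.

**Theorem 1 (comparison of mixtures)** *Assume that $\kappa$ is rough and (7) holds. For any populations, any $\alpha,\alpha'\in[0,\infty)^k$ and any $\delta>0$, there is $c>0$ such that, for all large $n$,*
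$$\Pr\Big[\mu\big\{x:\ g_\alpha(x)>g_{\alpha'}(x),\ A_n(\hat P_\alpha,x)\le A_n(\hat P_{\alpha'},x)\big\}>\delta\Big]\le e^{-cn}.$$

**Theorem 2 (Bayes classifier)** *Assume that $\kappa$ is rough and (7) holds. For all Borel populations on $R^p$ and all positive priors, almost surely*
$$L_n\to L^*\qquad\text{and}\qquad\int|\hat\eta_i-\eta_i|\,d\mu\to0,\quad i=1,\dots,k.$$

**Remark 2 (inputs of mixed type)** Theorem 2 covers any combination of continuous and discrete coordinates. It also applies after any fixed measurable preprocessing into $R^p$, with $L^*$ the Bayes error of the processed inputs.

**Remark 3 (two variants)** The proof of Theorem 1 also works with $P_i$ in place of $\hat P_i$, and then needs only the first condition in (7). In this form it is a differentiation theorem for arbitrary measures.

It works as well with $\mathcal H_n$ in place of $\mathcal F_n$ in (4). In that case $\lambda_n/A_n(q_i\hat P_i,x)$ is the posterior variance at $x$ of a centered Gaussian process with covariance $\kappa_n$, observed at the inputs of group $i$ with noise variance $n_i\lambda_n/q_i$. Under the same assumptions, choosing the group with the least posterior variance therefore attains the Bayes error.

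### 5.2 Flat kernels

**Definition 3 (universal consistency)** *The rule is universally consistent if $EL_n\to L^*$ for every $k$, all positive priors and all Borel populations on $R^p$, when $n_1=\dots=n_k=n$.*

**Theorem 3** *Let $\kappa$ be flat, and let $\sigma_n\in(0,1]$ and $\lambda_n>0$ be any nonrandom sequences.*

*(1) The rule is not universally consistent.*

*(2) If $\liminf\lambda_n=0$, there are two equally likely populations on a line segment with $L^*=3/8$ and $\limsup EL_n\ge1/2$.*

*(3) For the Gaussian kernel, $3/8$ in (2) may be replaced by $3/(4d)$ for any integer $d\ge2$.*

On a very small cluster, a flat kernel acts like a polynomial kernel. A tiny mass placed a short way outside the cluster can then change the Mahalanobis distances throughout the cluster, just as an outlier does in classical discriminant analysis. The proof repeats this at infinitely many scales. With a rough kernel, the minimizer in (4) can be localized and is bounded at its own scale, so a tiny mass has a tiny effect.

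### 5.3 Necessary and sufficient conditions

**Theorem 4** *Let $\kappa$ be admissible and $\sigma_n=1$. Assume either that $\gamma(2r)/\gamma(r)$ converges as $r\to0$, or that $\inf_n\lambda_{n+1}/\lambda_n>0$. Then the rule is universally consistent if and only if*
$$\limsup_{r\to0}\frac{\gamma(2r)}{\gamma(r)}<4,\qquad\lambda_n\to0,\qquad\frac{n\lambda_n}{\gamma(n^{-1/p})}\to\infty .$$

**Corollary 5** *With a fixed Matérn kernel of smoothness $\nu$, the rule is universally consistent if and only if $\nu<1$, $\lambda_n\to0$ and $n^{1+2\nu/p}\lambda_n\to\infty$.*

**Remark 4 (determinant terms)** Theorem 2 fails if the determinants of KFQDA are restored. Take a fixed window, equal priors and $\rho=2\lambda_n\to0$. Let $P_1$ put masses $0.1$ and $0.9$ on $z_1$ and $z_2$, and let $P_2$ be uniform on three distinct points $z_1,z_2,z_3$. Both distances $\Delta_i(z_1)$ stay bounded in probability. On the other hand,
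$$\log\det(I+\hat\Lambda_i/\rho)=i\log(1/\rho)+O_P(1),\qquad i=1,2.$$
So KFQDA sends $z_1$ to group 1 with probability tending to one, while the Bayes classifier sends it to group 2.

**Remark 5 (scope)** The populations in Theorem 3(2) and (3) are singular and depend on the tuning sequences. The theorem does not assert failure for smooth densities, and it does not treat tuning parameters selected from the data. Other ridge matrices, and the principal component and random subset regularizations, are not covered by our results.

## Appendix

We write $B$ and $\bar B$ for open and closed balls. Unless stated otherwise, $C$ depends only on $\kappa$ and $p$. Lemmas 1–3 are stated for window one, with $\mathcal F=R+\mathcal H_\kappa$. The reproducing property gives
$$|f(y)-f(z)|^2\le2\gamma(|y-z|)\|f\|^2,\qquad f\in\mathcal F.\tag{8}$$

The kernel has the spectral density $s(|\xi|)$, where
$$s(\rho)=\int(4\pi t)^{-p/2}e^{-\rho^2/(4t)}\,w(dt)$$
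is positive and decreasing. The space $\mathcal H_\kappa$ consists of the real functions $f(y)=\int e^{i\xi'y}\hat f(\xi)\,d\xi$ for which
$$\|f\|^2=\int\frac{|\hat f(\xi)|^2}{s(|\xi|)}\,d\xi<\infty.$$
We use the same norm for complex functions.

**Proof of Proposition 1:** Write $f=c+\langle g,\Gamma_n(\cdot)-m\rangle$. The objective in (4) is $qc^2+\langle g,(q\Lambda+\lambda_n)g\rangle$, and the constraint is $c+\langle g,\Gamma_n(x)-m\rangle=1$. The Cauchy–Schwarz inequality and its equality case give the result. □

**Lemma 1** *Let $\kappa$ be rough. There are $0<a\le b<2$ and a positive integer $N$ with the following properties.*

*(i) For $K\ge1$ and $0<r\le1/K$, we have $C^{-1}K^a\le\gamma(Kr)/\gamma(r)\le CK^b$.*

*(ii) For $r>0$, we have $\int\min(1,r^2|\xi|^2)\,s(|\xi|)\,d\xi\le C\gamma(r)$.*

*(iii) For $\rho,K\ge1$, we have $s(\rho)\ge C^{-1}\rho^{-p}\gamma(1/\rho)$ and $s(K\rho)\ge K^{-N}s(\rho)$.*

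*(iv) For smooth $\psi$ supported in $B(0,1)$ and $0<R\le1$, we have $\|\psi(\cdot/R)\|^2\le C\|\psi\|_{C^N}^2/\gamma(R)$.*

**Proof:** For small $r$, Definition 1 gives $2^a\le\gamma(2r)/\gamma(r)\le2^b$. Iteration and monotonicity give (i).

The spectral law of $e^{-t|x|^2}$ is $N(0,2tI)$. Under it, the expectation of $\min(1,r^2|\xi|^2)$ is at most $\min(1,2ptr^2)\le C(1-e^{-tr^2})$. Integration against $w$ gives (ii).

For (iii), let $r\le1/K$ and split the integral defining $\gamma(r)$. The range $tr^2>K^2$ contributes at most $2\gamma(r/K)$. The range $tr^2<K^{-2}$ contributes at most $2K^{-2}\gamma(Kr)$. By (i), we can fix $K$ so that these sum to at most $\gamma(r)/2$. Hence
$$w\{t:K^{-2}\le tr^2\le K^2\}\ge\gamma(r)/2.$$
Taking $r=1/\rho$ gives the lower bound on $s(\rho)$ for $\rho\ge K$, and positivity extends it to $\rho\ge1$.

Next, $u^{-p/2-1}e^{-1/(4u)}\le C(1-e^{-u})$ for $u>0$. Substituting $u=t/\rho^2$ gives
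$$-\rho s'(\rho)\le C\rho^{-p}\gamma(1/\rho)\le Ns(\rho),\qquad\rho\ge1,$$
for a suitable $N$. Integration completes (iii).

Finally, monotonicity and (iii) give
$$\|\psi(\cdot/R)\|^2=R^p\int\frac{|\hat\psi(\zeta)|^2}{s(|\zeta|/R)}\,d\zeta\le\frac C{\gamma(R)}\int|\hat\psi(\zeta)|^2(1+|\zeta|)^N\,d\zeta,$$
which implies (iv). □

Fix a smooth function $\varphi$ supported in $B(0,1)$, with $0\le\varphi\le1=\varphi(0)$ and $\hat\varphi\ge0$. A normalized self-convolution of an even nonnegative bump will do. Then $\hat\varphi$ is a probability density with all moments finite. By Lemma 1(iv),
$$\|\varphi(\cdot/R)\|^2\le C_0/\gamma(R),\qquad 0<R\le1.\tag{9}$$

**Lemma 2 (localization)** *Let $\kappa$ be rough and $\epsilon>0$. There is $K\ge1$ with the following property. If $0<r\le1/K$, $f\in\mathcal F$ and $f(x)=1$, then there is $u\in\mathcal H_\kappa$ vanishing outside $B(x,Kr)$ such that*
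$$u(x)=1,\qquad|u|\le|f|,\qquad\|u\|\le(1+\epsilon)\|f\|+\epsilon\gamma(r)^{-1/2}.$$

**Proof:** Take $x=0$. Let $L\ge2$, let $J$ be a positive integer, and set $K=L^{2J+1}$. For $R=L^{2j}r$, $j=1,\dots,J$, the frequency bands
$$1/(LR)<|\xi|\le L/R$$
are disjoint. Choose $R$ so that its band carries at most $\|f\|^2/J$ of the squared norm. Note that $LR\le1$.

Write $f=c+f_1+f_2+f_3$, where $f_1,f_2,f_3$ contain the frequencies below, within and above this band. Put $\chi=\varphi(\cdot/R)$ and $u=\chi f$. Only the norm bound needs proof. Since $f(0)=1$,
$$u=\chi\{f_1-f_1(0)\}+\chi\{f_2-f_2(0)\}+\chi f_3+\chi\{1-f_3(0)\}.\tag{10}$$

*First term.* Let $\partial^j$ denote any partial derivative of order $j$. For $j\ge1$, the Cauchy–Schwarz inequality and Lemma 1(i), (ii) give
$$R^j\sup|\partial^jf_1|\le\int_{|\xi|\le1/(LR)}R|\xi||\hat f|\le CL^{-1}\gamma(LR)^{1/2}\|f\|\le CL^{b/2-1}\gamma(R)^{1/2}\|f\|.$$
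The same bound holds for $|f_1-f_1(0)|$ on $B(0,R)$. By Lemma 1(iv), the first term has norm at most $CL^{b/2-1}\|f\|$.

*Second term.* For $0\le j\le N$, the same inequalities give
$$R^j\sup|\partial^jf_2|\le CL^N\gamma(LR)^{1/2}J^{-1/2}\|f\|.$$
By (2) and Lemma 1(iv), the second term has norm at most $CL^{N+1}J^{-1/2}\|f\|$.

*Third term.* We have $\chi(y)f_3(y)=\int e^{i\zeta'y/R}f_3(y)\hat\varphi(\zeta)\,d\zeta$. If $|\xi|>L/R$, then $|\xi+\zeta/R|\le|\xi|(1+|\zeta|/L)$. Lemma 1(iii) and Minkowski's inequality give
$$\|\chi f_3\|\le\|f\|\int(1+|\zeta|/L)^{N/2}\hat\varphi(\zeta)\,d\zeta\le(1+C/L)\|f\|.$$

*Fourth term.* By Lemma 1(ii), $|f_3(0)|\le C\gamma(R/L)^{1/2}\|f\|$. Since $R\ge L^2r$, (9) and Lemma 1(i) bound the norm of the fourth term by
$$CL^{-a/2}\{\|f\|+\gamma(r)^{-1/2}\}.$$

Add the four bounds. Since $a>0$ and $b<2$, it suffices to choose first $L$ and then $J$ large. □

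For a probability measure $\mu$ and $0<\lambda<1$, define a local radius and a local mass by
$$r(x)=\min\{r>0:\gamma(r)\,\mu(\bar B(x,r))\ge\lambda\},\qquad v(x)=\frac\lambda{\gamma(r(x))}.\tag{11}$$
The function $r$ is 1-Lipschitz, and
$$\mu(B(x,r(x)))\le v(x)\le\mu(\bar B(x,r(x))).\tag{12}$$
The next lemma shows that, at most points, nearby radii give comparable masses, although $\mu$ is arbitrary.

**Lemma 3 (covering)** *Let $\kappa$ be rough and $K,T\ge1$. For every $\mu$ and $\lambda$ as above:*

*(i) $\mu\{x:r(x)\le1,\ \mu(\bar B(x,Kr(x)))>Tv(x)\}\le CK^p/T$.*

*(ii) $\mu\{x:r(x)\le1,\ \mu(B(x,r(x)/K))<v(x)/T\}\le CK^p/T$.*

*(iii) If $G=\{x:r(x)\le1,\ \mu(\bar B(x,5Kr(x)))\le Tv(x)\}$, then*
$$\sup_y\int_G\frac{\mathbf 1\{|x-y|\le Kr(x)\}}{v(x)}\,\mu(dx)$$
*is bounded by a constant depending only on $\kappa,p,K,T$.*

**Proof:** For $j\ge0$, put $E_j=\{x:2^{-j-1}<r(x)\le2^{-j}\}$ and $v_j=\lambda/\gamma(2^{-j})$. Only finitely many $E_j$ are nonempty, because $\gamma(r(x))\ge\lambda$. On $E_j$ we have $v_j\le v(x)\le4v_j$. By Lemma 1(i),
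$$v_i\le C2^{-a(j-i)}v_j,\qquad0\le i\le j.\tag{13}$$
By (12), a set of diameter at most $2^{-j-1}$ that meets $E_j$ has mass at most $4v_j$. Covering a ball by such sets gives
$$\mu\big(E_j\cap\bar B(y,2K2^{-j})\big)\le CK^pv_j\quad\text{for all }y.\tag{14}$$

Let $U$ be the set in (i). Go through the indices $j$ in decreasing order. At each index select a maximal family of points of $U\cap E_j$ whose balls $\bar B(x,Kr(x))$ are disjoint from one another and from those already selected. The selection is finite, since each ball has mass at least $\lambda$. Denote the selected points by $x_l\in E_{j(l)}$.

By maximality, every $x\in U\cap E_j$ lies within $2K2^{-j}$ of some $x_l$ with $j(l)\ge j$. Thus (13) and (14) give
$$\mu(U)\le CK^p\sum_l\sum_{j\le j(l)}v_j\le CK^p\sum_lv(x_l)\le CK^p/T.$$
The last step holds because the selected balls are disjoint and have masses exceeding $Tv(x_l)$.

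For (ii), let $U$ be the set considered there, and make the same selection with the balls $\bar B(x,r(x))$. Then $\sum_lv(x_l)\le1$ by (12). A set of diameter at most $2^{-j-1}/K$ that meets $U\cap E_j$ has mass at most $4v_j/T$. Hence
$$\mu\big(U\cap E_j\cap\bar B(x_l,2^{1-j})\big)\le CK^pv_j/T.$$
Summing over $j\le j(l)$ and over $l$ proves (ii).

For (iii), each $E_j$ contributes at most $CK^p$, by (14). Suppose $x\in E_j$ and $x'\in E_{j'}$ both contribute for the same $y$, with $j\le j'$. Then $r(x')\le2r(x)$, so $\bar B(x',r(x'))\subset\bar B(x,5Kr(x))$. It follows that $v_{j'}\le4Tv_j$. By (13), the number of contributing indices is bounded in terms of $T$ and $\kappa$. □

**Proof of Theorem 1:** Put $\gamma_n(r)=\gamma(r/\sigma_n)$, and define $r=r(x)$ and $v=v(x)$ by (11) with $\gamma_n$ and $\lambda_n$. By dilation, (8), (9), Lemma 1(i) and Lemmas 2 and 3 hold for $\gamma_n$ and $\mathcal F_n$ with the same constants, the unit length being replaced by $\sigma_n$. We use versions of the densities with $0\le g_i\le1/q_i$.

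*Step 1: the local scale.* We show that
$$r(x)/\sigma_n\to0\quad\text{and}\quad nv(x)\to\infty\qquad\text{in }\mu\text{-probability}.\tag{15}$$
For a bounded cube $W$, a covering by sets of diameter less than $h$ gives
$$\mu\{x\in W:\mu(B(x,h))\le z\}\le C_W(1+h^{-p})z.\tag{16}$$
If $r(x)>\epsilon\sigma_n$, then $\mu(B(x,\epsilon\sigma_n))\le\lambda_n/\gamma(\epsilon)$. By (16) and (7), the measure of such points in $W$ tends to zero.

Now fix $z>0$ and let $u_n^2=n\lambda_n/\{z\gamma_n(n^{-1/p})\}$, which tends to infinity. If $nv(x)\le z$, then $r(x)\ge u_nn^{-1/p}$ for large $n$, by (2). So (12) gives $\mu(B(x,u_nn^{-1/p}))\le z/n$. By (16), the measure of such points in $W$ is at most $C_Wz(n^{-1}+u_n^{-p})\to0$. Enlarging $W$ proves (15).

*Step 2: constants.* Choose the following, in order.

- Take $\tau\in(0,1]$ with $\mu\{0<g_\alpha-g_{\alpha'}<\tau\}\le\delta/5$.
- Take $M\ge1$ bounding $g_\alpha$ and all $\alpha_i,\alpha_i'$. Put $B_0=2M+C_0$.
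- By (8) and Lemma 1(i), take $C_1\ge1$ such that $\|u\|^2\le9B_0/\gamma_n(r)$ implies
$$|u(y)-u(z)|^2\le C_1(|y-z|/r)^a\quad\text{for }|y-z|\le r\le\sigma_n.\tag{17}$$
- Put $\theta=(4C_1)^{-1/a}$. Take $T_1\ge1$ so that the bound in Lemma 3(ii), with $1/\theta$ for $K$, is at most $\delta/5$.
- Put $\epsilon=\tau/(128B_0T_1)$ and take $K$ from Lemma 2.
- Take $T_2\ge1$ so that the bound in Lemma 3(i), with $5K$ for $K$, is at most $\delta/5$.

Let $G_n$ be the set of $x$ for which
$$r\le\sigma_n/K,\qquad\mu(B(x,\theta r))\ge v/T_1,\qquad\mu(\bar B(x,5Kr))\le T_2v.$$
By (15) and Lemma 3, $\mu(G_n^c)\le3\delta/5$ for large $n$.

Let $\mathcal U$ be the class of functions $\psi$ that vanish outside $B(0,K)$ and satisfy $|\psi(y)-\psi(z)|^2\le C_1|y-z|^a$ for $|y-z|\le1$. Their squares are bounded by a constant $C_2$. By the Arzelà–Ascoli theorem, the squares form a totally bounded set in the supremum norm. Define
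$$D_n(x)=\frac1v\sum_{i=1}^k\sup_{\psi\in\mathcal U}\left|\int\psi\Big(\frac{y-x}r\Big)^2\{\hat P_i-g_i(x)\mu\}(dy)\right|.$$

*Step 3: comparison at a point.* Suppose that
$$x\in G_n,\qquad g_\alpha(x)-g_{\alpha'}(x)\ge\tau,\qquad D_n(x)\le D_0:=\frac\tau{16MT_1}.$$
We claim that $A_n(\hat P_\alpha,x)>A_n(\hat P_{\alpha'},x)$.

By (9) and (17), $\varphi\in\mathcal U$. Using $\varphi((\cdot-x)/r)$ in (4), together with (12), gives
$$A_n(\hat P_\alpha,x)\le Mv+MD_0v+C_0v\le B_0v.$$
The minimizer $f$ therefore satisfies $\|f\|^2\le B_0/\gamma_n(r)$. Let $u$ be its localization from Lemma 2. Then $\|u\|\le\|f\|+2\epsilon\{B_0/\gamma_n(r)\}^{1/2}$, so
$$\|u\|^2\le9B_0/\gamma_n(r),\qquad\lambda_n\|u\|^2\le\lambda_n\|f\|^2+8\epsilon B_0v.$$
By (17), $u(x+r\,\cdot)\in\mathcal U$ and $u\ge1/2$ on $B(x,\theta r)$. Hence $\int u^2d\mu\ge v/(4T_1)$.

Use $u$ as a competitor for $\hat P_{\alpha'}$. Since $|u|\le|f|$,
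$$\begin{aligned}
A_n(\hat P_\alpha,x)-A_n(\hat P_{\alpha'},x)&\ge\int u^2\,d(\hat P_\alpha-\hat P_{\alpha'})-8\epsilon B_0v\\
&\ge\Big(\frac\tau{4T_1}-2MD_0-8\epsilon B_0\Big)v=\frac{\tau v}{16T_1}>0.
\end{aligned}$$

*Step 4: the expected deviation.* Let $Z_n=\int_{G_n}\min(1,D_n)\,d\mu$. Fix $\zeta>0$ and take a $\zeta$-net of size $J$ within $\{\psi^2:\psi\in\mathcal U\}$. For $x\in G_n$, the ball $\bar B=\bar B(x,Kr)$ satisfies $P_i(\bar B)\le T_2v/q_i$.

Split $\hat P_i-g_i(x)\mu$ into $P_i-g_i(x)\mu$ and $\hat P_i-P_i$. For the latter, use the net and bound the expected deviation of each of its elements by the standard deviation. This gives
$$ED_n(x)\le\sum_i\left\{\frac{C_2T_2}{\mu(\bar B)}\int_{\bar B}|g_i-g_i(x)|\,d\mu+JC_2\Big(\frac{T_2}{q_in_iv}\Big)^{1/2}+\frac{2\zeta T_2}{q_i}\right\}.$$
The Lebesgue–Besicovitch theorem (Evans and Gariepy, 1992, Section 1.7) says that, for any Radon measure $\mu$ on $R^p$ and integrable $g$, the $\mu$-average of $|g-g(x)|$ over $\bar B(x,h)$ tends to zero with $h$ for $\mu$-almost every $x$. With (15), it follows that the first two terms tend to zero in $\mu$-probability. Since $\zeta$ is arbitrary, $EZ_n\to0$.

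*Step 5: concentration.* Replace one observation $y$ of group $i$ by $y'$. This changes $D_n(x)$ by at most
$$\frac{C_2}{n_iv(x)}\big(\mathbf 1\{|x-y|\le Kr(x)\}+\mathbf 1\{|x-y'|\le Kr(x)\}\big).$$
By Lemma 3(iii), it changes $Z_n$ by at most $C_3/n_i$, with $C_3$ independent of $n$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr(Z_n>EZ_n+z)\le\exp\Big\{-\frac{2z^2}{C_3^2\sum_in_i^{-1}}\Big\}.$$
Thus, for large $n$, we have $Z_n\le D_0\delta/5$ with probability at least $1-e^{-cn}$. On this event, $\mu\{x\in G_n:D_n(x)>D_0\}\le\delta/5$.

By Step 3, the set in the theorem is contained in the union of this set, $G_n^c$ and $\{0<g_\alpha-g_{\alpha'}<\tau\}$. Their total measure is at most $\delta$. □

**Proof of Theorem 2:** By the Borel–Cantelli lemma, the measure of the set in Theorem 1 tends to zero almost surely for each fixed $\alpha,\alpha'$. Since $0\le\eta_i\le1$,
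$$0\le L_n-L^*\le\sum_{i\ne j}\mu\{\eta_i>\eta_j,\ A_n(q_i\hat P_i,\cdot)\le A_n(q_j\hat P_j,\cdot)\}\to0.$$
Also,
$$\int|\hat\eta_i-\eta_i|\,d\mu=\int_0^1\big[\mu\{\hat\eta_i\le u<\eta_i\}+\mu\{\eta_i<u\le\hat\eta_i\}\big]\,du.$$
By (6), the two sets are those of Theorem 1 for $q_i\hat P_i$ and $u\hat\mu$, taken in the two orders. For each $u$ their measures tend to zero almost surely. Fubini's theorem and dominated convergence finish the proof. □

In the remaining proofs $k=2$, $q_1=q_2=1/2$ and $n_1=n_2=n$. We identify the first coordinate axis with $R$.

**Lemma 4** *Let $\kappa$ be admissible and $\sigma_n\in(0,1]$. Assume one of the following.*

*(A) $d=2$, and for every $S>0$ there is a sequence of pairs $(n,\ell)$ with $n\to\infty$, $\ell\to0$,*
$$\gamma(2\ell)/\gamma(\ell)\to4\qquad\text{and}\qquad S\le\gamma(\ell)/\lambda_n=O(1).$$

*(B) $d\ge2$ is an integer, $\kappa$ is Gaussian, and $\liminf\lambda_n=0$.*

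*Then there are populations on a segment with $L^*=3/(4d)$ and $\limsup EL_n\ge1/2$.*

**Proof:** In case (B), obtain a sequence of pairs for each $S$ by letting $\lambda_n\to0$ along a subsequence and putting $\ell^{2(d-1)}=S\lambda_n$. In both cases let $h=\sigma_n\ell$. Given a finite set $Z\subset R$, call the points $z+uh$, with $z\in Z$ and $u\in\{0,\dots,d-1\}$, the *core points*. We first establish two facts along each sequence.

- **(F1)** Fix a finite set $V\subset R$. If $\lambda_n\|f\|^2\le1$, then $u\mapsto f(z+uh)$ agrees on $V$ with a polynomial of degree less than $d$, up to an error $o(1)$ that is uniform in $f$ and $z$.
- **(F2)** Eventually, for each core point $x$, there is $f\in\mathcal H_n$ equal to one at $x$ and zero at all other core points, with $\lambda_n\|f\|^2\le C_Z/S$. The constant $C_Z$ does not depend on $S$.

We use two standard norm bounds. First, the power series of $e^{2ty'z}$ shows that $y_1^je^{-t|y|^2}$ has squared norm at most $j!/(2t)^j$ in the RKHS of $e^{-t|y-z|^2}$. Second, if $f=\int f_t\,w(dt)$, then $\|f\|^2\le\int\|f_t\|_t^2\,w(dt)$, where $\|\cdot\|_t$ is the norm of the corresponding Gaussian component of $\kappa_n$. The latter follows from the Cauchy–Schwarz inequality in the spectral formula.

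*Case (A).* Under the probability measure $(1-e^{-t\ell^2})w(dt)/\gamma(\ell)$, the ratio $\gamma(2\ell)/\gamma(\ell)$ is the expectation of $\sum_{j=0}^3e^{-jt\ell^2}$. Hence $t\ell^2\to0$ in probability under this measure. Bounded convergence gives $\gamma(u\ell)/\gamma(\ell)\to u^2$ for every $u\ge0$. Therefore, for fixed real $u$,
$$\begin{aligned}
&\|\Gamma_n(z+uh)-(1-u)\Gamma_n(z)-u\Gamma_n(z+h)\|^2\\
&\qquad=2\{(1-u)\gamma(|u|\ell)+u\gamma(|u-1|\ell)-u(1-u)\gamma(\ell)\}=o(\gamma(\ell)).
\end{aligned}$$
This is $o(\lambda_n)$, which proves (F1).

For (F2), put the origin at the other core point in the cluster of $x$, so that $x=\pm h$. Let $\Pi(y_1)=y_1\prod_{z'}(1-y_1/z')$, the product running over the core points of the other clusters. Its coefficients are bounded in terms of $Z$, and $\Pi(x)/x\to1$. Set
$$I=[\gamma(1)/4,\ \ell^{-2}],\qquad W=\int_It\,w(dt),\qquad f(y)=\Pi(y_1)\int_Ite^{-t|y|^2/\sigma_n^2}\,w(dt).$$
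The polynomial has no constant term and $t/\sigma_n^2$ is bounded below on $I$. So the two norm bounds give $\|f\|^2\le C_Z\sigma_n^2W$. Eventually $|f(x)|\ge hW/(2e)$.

By (2), the range $t<\gamma(1)/4$ contributes at most $\gamma(\ell)/4$ to $\gamma(\ell)$. The range $t>\ell^{-2}$ contributes $o(\gamma(\ell))$. Thus $\ell^2W\ge\gamma(\ell)/2$ eventually. After enlarging $C_Z$, we obtain $\|f/f(x)\|^2\le C_Z/\gamma(\ell)$, which proves (F2).

*Case (B).* The spectral formula gives $\sup|\partial_1^df|\le C_d\sigma_n^{-d}\|f\|$. The Taylor remainder in (F1) is therefore $O(\ell^d\lambda_n^{-1/2})=O(\ell)$.

For (F2), put the origin at $x$ and take
$$f(y)=\kappa_n(0,y)\prod_{z'}(1-y_1/z'),$$
the product running over all other core points. In the variable $y_1/\sigma_n$, the polynomial has coefficients at most $C_Z\ell^{-(d-1)}$ in absolute value. After enlarging $C_Z$, we get $\|f\|^2\le C_Z\ell^{-2(d-1)}$, as required.

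*The populations.* Let $\beta_1,\beta_2,\dots$ be uniform on $\{0,\dots,d-1\}$ and let $\beta'$ be uniform on $\{1,\dots,d\}$, all independent. Choose $V_j\ge d$ so large that any polynomial of degree less than $d$, bounded in absolute value by $2^{j/2+3}$ at $V_j,2V_j,\dots,dV_j$, varies by at most $1/20$ on $[0,d-1]$. This is possible by Lagrange interpolation and rescaling.

For numbers $h_j>0$ to be chosen, let $P_2$ be the law of $\sum_j\beta_jh_j$. Let $Q_j$ be the law of $\sum_{i<j}\beta_ih_i+\beta'V_jh_j$, and put
$$P_1=\frac3{2d}P_2+\Big(1-\frac3{2d}\Big)\sum_{j\ge1}2^{-j}Q_j.$$
We will have $h_{j+1}\le h_j/(2d)$ and $dV_jh_j\le1$. Then both measures lie on a segment, $P_2$ has no atoms, and each $Q_j$ is atomic. Hence $L^*=3/(4d)$.

*Stage $j$.* Suppose $h_1,\dots,h_{j-1}$ are fixed. Let $Z$ be the set of values of $\sum_{i<j}\beta_ih_i$, and put $\pi_j=d^{-j}$ and $S=40C_Z/\pi_j$. We will take $h_j=h$ for a pair $(n,\ell)$ far along the sequence belonging to $S$.

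For the moment, truncate after the $j$th digit every observation drawn from $P_2$, including those from the first component of $P_1$. Discard the observations from $Q_i$ with $i\ne j$, keeping the weight $1/n$ on the others. Call the resulting measures $\tilde P_1$ and $\tilde P_2$. For large $n$, with probability at least $1-1/j$, all their masses at the core points and at the atoms of $Q_j$ are within one percent of their expectations. We work on this event.

At each core point $x$, (F2) gives
$$A_n(\tilde P_2/2,x)\le0.505\pi_j+0.025\pi_j=0.53\pi_j.$$

Now let $f(x)=1$, and suppose its objective in (4) for $\tilde P_1/2$ is at most $\pi_j$. Then $\lambda_n\|f\|^2\le1$. Each atom of $Q_j$ has $\tilde P_1$-mass at least $2^{-j-3}\pi_j$, so $|f|\le2^{j/2+2}$ there. Apply (F1) with error at most $1/40$ on $\{0,\dots,d-1,V_j,\dots,dV_j\}$. By the choice of $V_j$, we get $f\ge0.9$ at all $d$ core points in the cluster of $x$. The objective is thus at least
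$$\tfrac12\cdot0.99\cdot\tfrac3{2d}\pi_j\cdot d\cdot0.81>0.6\pi_j.$$
Consequently $A_n(\tilde P_1/2,x)>A_n(\tilde P_2/2,x)$ at every core point.

Fix such a pair $(n,\ell)$, with $n\ge j$ and with $h$ small enough to meet all earlier requirements. For this $n$ there are finitely many truncated configurations. By (5), $A_n$ is continuous in the locations of the observations and of $x$. So there is $\delta_j>0$ such that the strict inequalities persist when these points move by at most $\delta_j$. Require $h_{j+1}\le\delta_j/(2d)$. Restoring all later digits then moves each point by at most $\delta_j$. Restoring the discarded observations can only increase the value for group 1.

Therefore, at the sample size chosen in stage $j$, the whole support of $P_2$ is assigned to group 1 with probability at least $1-1/j$. On that event $L_n\ge1/2$. □

**Lemma 5** *If $\kappa$ is admissible, $\sigma_n\in(0,1]$ and $\limsup\lambda_n>0$, then the rule is not universally consistent.*

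**Proof:** Pass to a subsequence on which $\rho=2\lambda_n$ is bounded away from zero, and on which either $\sigma_n\ge\sigma_0>0$ or $\sigma_n\to0$.

In the first case, let $P_1$ be uniform on $\{0,1\}$ and let $P_2$ be the point mass at $1+\epsilon$. Then $L^*=0$. Since $\|\hat\Lambda_1\|\le1$,
$$\Delta_1(1)\ge\frac{2\hat P_1\{0\}^2\gamma(1)}{1+\rho},\qquad\Delta_2(1)\le\frac{2\gamma(\epsilon/\sigma_0)}\rho.$$
For small fixed $\epsilon$, the point $1$ goes to group 2 with probability tending to one. The error is then at least $1/4$.

In the second case, let $P_2$ be uniform on $[1,2]$. Let $P_1$ put half its mass at $0$ and half uniformly on $[1,5/4]$. Kernel values between distinct points tend to zero. Computing expected squared norms, with the Hilbert–Schmidt norm for operators, gives
$$\hat m_2=o_P(1),\qquad\hat m_1=\tfrac12\Gamma_n(0)+o_P(1),\qquad\hat\Lambda_1=\tfrac14\Gamma_n(0)\otimes\Gamma_n(0)+o_P(1).$$
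The map $\Lambda\mapsto\rho(\Lambda+\rho)^{-1}$ is Lipschitz on nonnegative operators with constant $1/\rho$. Hence, for $x\in[1,5/4]$,
$$\rho\Delta_1(x)=1+\frac\rho{4\rho+1}+o_P(1),\qquad\rho\Delta_2(x)\le1+o_P(1).$$
Each such $x$ goes to group 2 with probability tending to one, although $\eta_1(x)=2/3$. □

**Proof of Theorem 3:** Suppose $\lambda_n\to0$ along a subsequence. For a flat kernel, the choice $\gamma(\ell)=S\lambda_n$ verifies condition (A) of Lemma 4. This proves (2), and condition (B) proves (3). Part (1) follows from (2) if $\lambda_n\to0$, and from Lemma 5 otherwise. □

**Proof of Theorem 4:** Sufficiency follows from Theorem 2. Conversely, assume universal consistency. Lemma 5 gives $\lambda_n\to0$.

Suppose $\kappa$ is not rough. If $\gamma(2r)/\gamma(r)$ converges, then $\kappa$ is flat, contrary to Theorem 3. Otherwise $\lambda_{n+1}\ge c\lambda_n$ for some $c>0$. Take $\ell\to0$ along a sequence with $\gamma(2\ell)/\gamma(\ell)\to4$. Given $S$, let $n$ be the first index with $S\lambda_n\le\gamma(\ell)$. Then $n\to\infty$, and eventually
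$$S\le\gamma(\ell)/\lambda_n\le S/c.$$
Lemma 4(A) gives a contradiction. Hence $\kappa$ is rough.

Finally, put $h=n^{-1/p}$ and suppose $n\lambda_n\le M\gamma(h)$ along a subsequence, with $M\ge1$. Let $P_1$ and $P_2$ be uniform on $[0,1]^p$ and $[0,2]^p$. Fix $x\in(0,1)^p$ and $K\ge1$. Consider the event that $B(x,Kh)$ contains no observation from group 1, while $B(x,h)$ contains an observation $y$ from group 2. Its probability has a positive limit that does not depend on $x$.

On this event, (9) gives
$$A_n(\hat P_1/2,x)\le C_0\lambda_n/\gamma(Kh).$$
By (8), any $f$ with $f(x)=1$ satisfies $|f(y)|\ge1/2$ or $\|f\|^2\ge1/\{8\gamma(h)\}$. Therefore
$$A_n(\hat P_2/2,x)\ge\min\Big\{\frac1{8n},\frac{\lambda_n}{8\gamma(h)}\Big\}\ge\frac{\lambda_n}{8M\gamma(h)}.$$
By Lemma 1(i), the second bound exceeds the first for a large fixed $K$ and all large $n$. The rule then chooses group 2, although $\eta_1(x)>\eta_2(x)$. Fatou's lemma shows that the expected excess error stays bounded away from zero along the subsequence, a contradiction. □

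Corollary 5 follows from Theorem 4 and Example 1.
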